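# A SHORT PROOF OF THE LINEAR DESCRIPTION OF THE STAR FOREST POLYTOPE FOR TREES AND CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star forest polytope $SFP(G)$ is the convex hull of the incidence vectors of the edge sets of a graph $G$ that form node-disjoint stars. A theorem of Aider, Aoudia, Baïou, Mahjoub and Nguyen [*RAIRO-Oper. Res.* **53** (2019) 1763–1773] states that, when $G$ is a tree, this polytope is described by the nonnegativity and $M$-tree inequalities. We give a proof that consists of one recursion and one greedy coloring, and uses no information about facets. It also shows that, for a tree $T$ and a positive integer $k$, every integer point of $k\cdot SFP(T)$ is a sum of $k$ incidence vectors of star forests. In an independent section, we prove the description for cycles given by the same authors, without assuming the description of the dominating set polytope.

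**Mathematics Subject Classification.** 90C27, 90C57, 05C05.

**Keywords.** Polyhedral combinatorics, star forest, greedy coloring, integer decomposition.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph. A *star* is a tree of diameter at most two, and a set $F\subseteq E$ is a *star forest* if every component of $(V,F)$ is a star. We write $SFP(G)$ for the convex hull of the incidence vectors of these sets. Maximizing a nonnegative linear function over $SFP(G)$ is the maximum weight spanning star forest problem. Nguyen *et al.* [9] showed that it is NP-hard in general and solvable in linear time on trees.

The polytope was studied by Aoudia *et al.* [3] and by Aider *et al.* [1]. The main theorem of [1], their Theorem 3.5, describes it for trees. The proof there considers the support of an unknown facet and divides its inner nodes into types. It then searches for an $M$-tree whose inequality is tight for all maximal star forests of the support. One step of that argument needs more than maximality (see Remark 3.6). For cycles, the description in [1] is deduced from the theorem of Bouchakour *et al.* [7] on the dominating set polytope.

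We prove the tree theorem by decomposing a feasible point directly. Going up the tree, we split each coordinate into two parts. Going down, we assign colors greedily so that each color forms a star forest. The $M$-tree inequalities guarantee that we never run out of colors. The argument needs no properties of facets or of maximal star forests, no classification of nodes, and no integrality theorem.

Splitting an edge variable according to which end is the center of the star is an idea from facility location. The introduction of [1] mentions a route to the theorem by projecting a formulation derived from Baïou and Barahona [4]. We borrow the splitting, but none of the results of [4]. The upward pass is in the spirit of the dynamic programming of [9], and the coloring is a directed star coloring of the kind studied in [2]. For cycles we follow a known method, due to Bartholdi, Orlin and Ratliff [5] and Eisenbrand *et al.* [8], and developed for covering problems by Bianchi *et al.* [6]. Our part there is only a short direct treatment of this special case.

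Section 2 records two elementary facts. Section 3 contains the whole proof for trees. Section 4 treats cycles and is not needed for Section 3.

Throughout, $x(F)=\sum_{e\in F}x_e$, and $\chi^F$ is the incidence vector of $F$. A *3-path* is a simple path with three edges. We identify a subtree with its edge set.

## 2. Basic facts on star forests

**Lemma 2.1.** *An edge set is a star forest if and only if it contains neither a 3-path nor a triangle.*

*Proof.* A star contains neither. Conversely, a connected graph containing neither has no cycle, so it is a tree of diameter at most two. □

**Remark 2.2.** Subsets of star forests are star forests. Hence, if $0\le x\le x'$ and $x'\in SFP(G)$, then $x\in SFP(G)$.

## 3. $M$-tree inequalities and the description for trees

### 3.1. The inequalities

**Definition 3.1.** An *$M$-tree* $\tau$ is obtained from a tree, called its *core*, by attaching one new pendant edge to each node. The new edges form a matching $M(\tau)$. For an $M$-tree $\tau$ contained in $G$, the *$M$-tree inequality* is
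$$x(\tau)\le |M(\tau)|. \tag{3.1}$$

The core may be a single node. Then $\tau$ is one edge and, as in [1], inequality (3.1) reads $x_e\le1$.

**Lemma 3.2.** *The $M$-tree inequalities are valid for $SFP(G)$.*

*Proof.* Let $F$ be a star forest and $m=|M(\tau)|$. The $m$ nodes of $\tau$ outside the core are at pairwise distance at least three in $\tau$. They therefore lie in different components of $(V(\tau),F\cap\tau)$. A forest with $2m$ nodes and at least $m$ components has at most $m$ edges. □

### 3.2. The description for trees

**Theorem 3.3** ([1, Theorem 3.5]). *For every tree $T=(V,E)$,*
$$SFP(T)=\{x\in\mathbb R^E:\ x\ge0,\ \ x(\tau)\le|M(\tau)|\text{ for every $M$-tree }\tau\subseteq T\}.$$

The right-hand side is a rational polytope, and it contains $SFP(T)$ by Lemma 3.2. Each of its vertices becomes integral when multiplied by a suitable positive integer $k$. The next proposition then expresses that vertex as an average of $k$ incidence vectors of star forests, which proves the theorem.

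**Proposition 3.4.** *Let $T=(V,E)$ be a tree and $k$ a positive integer. If $x\in\mathbb Z_+^E$ satisfies $x(\tau)\le k|M(\tau)|$ for every $M$-tree $\tau\subseteq T$, then $x$ is a sum of $k$ incidence vectors of star forests.*

*Proof.* We may assume $E\neq\emptyset$. Root $T$ at a leaf, drawn at the top. Let $D(e)$ be the set of *children* of an edge $e$, that is, the edges going down from its lower end. Working from the bottom up, define
$$
\begin{aligned}
\ell(e,g)&=x_g+b\big(D(e)\setminus\{g\}\big)\qquad\text{for } g\in D(e)\cup\{e\},\\
b_e&=\max\big(\{0\}\cup\{x_e+\ell(e,g)-k:\ g\in D(e)\}\big).
\end{aligned}
$$

**Claim 3.5.** *Every $\ell(e,g)$ is at most $k$.*

Call $x(\tau)-k|M(\tau)|$ the *excess* of an $M$-tree $\tau$. By hypothesis it is never positive. So it suffices to construct an $M$-tree $\tau(e,g)$ of excess $\ell(e,g)-k$. We do this by induction from the bottom, using only $g$ and edges below $e$, and with the lower end $v$ of $e$ in the core.

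Start with the single edge $g$, with core $\{v\}$ and excess $x_g-k$. For each $f\in D(e)\setminus\{g\}$ with $b_f>0$, choose $h\in D(f)$ such that $b_f=x_f+\ell(f,h)-k$, and add $f$ and $\tau(f,h)$. Each addition joins two node-disjoint $M$-trees by an edge between their cores. It therefore gives an $M$-tree, and it increases the excess by $x_f+\ell(f,h)-k=b_f$. The final excess is $\ell(e,g)-k$, and the claim follows.

By the claim, $b_e\le x_e$, so $a_e=x_e-b_e$ is a nonnegative integer. For every edge $e$ we have
$$x_e+b(D(e))\le k, \tag{3.2}$$
$$a_e+a_g+b(D(e))\le k\qquad\text{for all } g\in D(e). \tag{3.3}$$
Indeed, (3.2) is the claim for $g=e$, and (3.3) rewrites the inequality $b_e\ge x_e+\ell(e,g)-k$.

Now, from the top down, give each edge $e$ two disjoint sets of colors $A_e,B_e\subseteq\{1,\dots,k\}$, of sizes $a_e$ and $b_e$. This is possible for the top edge by (3.2). Once $e$ is colored, color its children in two steps.

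1. Choose the sets $B_f$, $f\in D(e)$, pairwise disjoint and disjoint from $A_e\cup B_e$. There is room by (3.2).
2. For each $g\in D(e)$, choose $A_g$ disjoint from $A_e$ and from all the sets chosen in step 1. There is room by (3.3). The sets $A_g$ may overlap one another.

Suppose that a color appears on all three edges of a 3-path with middle edge $f$. One end edge is a child of $f$. Since the children of $f$ avoid $A_f$, the color lies in $B_f$. The other end edge is the parent or a sibling of $f$, and these carry no color of $B_f$. This is a contradiction.

By Lemma 2.1, the set $F_i$ of edges carrying color $i$ is a star forest. Each edge $e$ carries exactly $x_e$ colors, so $x=\chi^{F_1}+\dots+\chi^{F_k}$. □

**Remark 3.6.** Case 2 of the proof in [1] asserts that every maximal star forest of the support restricts to a maximal star forest of a certain subtree $H$. Maximality alone does not imply this. Take an edge $ss'$ and attach two pendant paths of length two at each of its ends. Up to symmetry, $H$ consists of $ss'$ and the two paths at $s$, so it is an $M$-tree with $|M(H)|=3$. The four edges adjacent to $ss'$ form a maximal star forest of the whole tree. Only two of them lie in $H$, and $ss'$ can be added to those two. The proof above does not use this assertion.

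## 4. The description for cycles

Let $C=(\mathbb Z_n,E)$ be a cycle with $n\ge3$, in which $e_i$ joins $i-1$ and $i$. We index coordinates by $i$ and put $P_i=\{e_{i+1},e_{i+2},e_{i+3}\}$. Call $M\subseteq E$ *admissible* if $|M|\ge3$ is odd and the number of edges between any two consecutive members of $M$ is a positive multiple of three.

**Theorem 4.1** ([1, Corollary 4.10]). *The polytope $SFP(C)$ is described by $0\le x\le \mathbf 1$, the inequalities $x(P)\le2$ for all 3-paths $P$, the inequality $x(E)\le\lfloor 2n/3\rfloor$, and*
$$x(E)+x(M)\le \frac{2(n-|M|)}3+\left\lfloor\frac{3|M|}2\right\rfloor\qquad\text{for all admissible }M.$$

### 4.1. Star forests and covers

A *cover* is an edge set meeting every $P_i$. By Lemma 2.1, covers are exactly the complements of star forests. In terms of $y=\mathbf 1-x$, the system of Theorem 4.1 consists of $0\le y\le\mathbf 1$ and
$$y(P_i)\ge1,\qquad y(E)\ge\left\lceil \frac n3\right\rceil,\qquad y(E)+y(M)\ge\frac{2n+|M|+3}{6}, \tag{4.1}$$
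for all $i$ and all admissible $M$. For $n=3$ the first two conditions coincide.

Incidence vectors of covers satisfy (4.1). The second inequality follows by summing the first ones and rounding. For the third, note that $E\setminus M$ is partitioned into $(n-|M|)/3$ of the sets $P_i$. Summing the inequalities of all the other sets $P_i$ gives $2y(E)+y(M)\ge(2n+|M|)/3$. The right-hand side is an odd integer, so the even integer $2y(E)+2y(M)$ exceeds it by at least one.

The following rounding fact is standard; compare [5] and [6, Lemma 3.1].

**Lemma 4.2.** *Suppose that $z\ge0$, that $z(P_i)\ge1$ for all $i$, and that $z(E)$ is an integer. Then $z$ is coordinatewise at least a convex combination of incidence vectors of covers.*

*Proof.* Divide a circle of circumference $z(E)$ into consecutive half-open intervals of lengths $z_1,\dots,z_n$. Place $z(E)$ points at unit spacing, with a uniformly random shift. Select $e_i$ if its interval contains a point. The selected edges always form a cover, and $e_i$ is selected with probability at most $z_i$. □

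### 4.2. Proof of Theorem 4.1

Let $y\in[0,1]^E$ satisfy (4.1). By Remark 2.2, it suffices to show that the conclusion of Lemma 4.2 holds for $y$. We may therefore assume that $y(E)=q+\lambda$, with $q$ an integer and $0<\lambda<1$. Put $\mu=1-\lambda$, and note that $3q\ge n$. We seek a vector $u$ with
$$0\le u\le y,\qquad \lambda\le u(P_i)\le y(P_i)-\mu\ \text{ for all } i,\qquad u(E)=\lambda(q+1). \tag{4.2}$$
Given such a vector, Lemma 4.2 applies to $u/\lambda$ and $(y-u)/\mu$, whose coordinate sums are $q+1$ and $q$. As $y$ is a convex combination of these two vectors, this will finish the proof.

*Reduction to a circuit.* Form a digraph on $\mathbb Z_n$, allowing loops and parallel arcs, with the following arcs for each $i$.

| arc | length | cost |
|---|---|---|
| $i-1\to i$ | $1$ | $y_i$ |
| $i\to i-1$ | $-1$ | $0$ |
| $i\to i+3$ | $3$ | $y(P_i)-\mu$ |
| $i+3\to i$ | $-3$ | $-\lambda$ |

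Write $u_i=\rho+\pi_i-\pi_{i-1}$, where $\rho=\lambda(q+1)/n$ and $\pi\in\mathbb R^{\mathbb Z_n}$. Then (4.2) says that
$$\pi_{\rm head}-\pi_{\rm tail}\le\text{cost}-\rho\cdot\text{length}$$
on every arc. Shortest path distances solve this system unless the right-hand sides have negative sum on some simple directed circuit. Suppose that $\Gamma$ is such a circuit. Its length is $wn$ for an integer $w$, and its cost $c$ satisfies $c<w\lambda(q+1)$.

Unroll $\Gamma$ periodically onto $\mathbb Z$, viewing $e_i$ as the segment $[i-1,i]$. At each integer the indegree and outdegree are equal and at most one. Hence the number of forward crossings minus the number of backward crossings is the same for all segments. Summing over a period shows that it equals $w$.

Let $d$ be the number of arcs of length $3$ in $\Gamma$ minus the number of length $-3$. Let $N$ and $W$ be the sets of edges of $C$ crossed by its arcs of length $1$ and $-1$, respectively. Since $y(P_i)\ge1$, we have
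$$c\ge\lambda d\qquad\text{and}\qquad c\ge w\,y(E)+y(W)-\mu d.$$
For the second bound, subtract from each cost the signed $y$-weight of the edges crossed. These signed weights sum to $w\,y(E)$, and the four rows of the table leave $0$, $y_i$, $-\mu$ and $y(P_i)-\lambda\ge\mu$. Comparing both bounds with $c<w\lambda(q+1)$ gives
$$d-wq<w\qquad\text{and}\qquad 0\le y(W)<\mu(d-wq).$$
Thus $0<d-wq<w$, and so $w\ge2$.

*The shape of the circuit.* The forward arcs crossing $e_i$ have distinct tails in $\{i-3,i-2,i-1\}$ and distinct heads. So there are at most three of them, and if there are three, they are
$$i-3\to i,\qquad i-2\to i+1,\qquad i-1\to i+2. \tag{4.3}$$
If $w=3$, all arcs therefore have length $3$, and $d=n\le3q$, contrary to $d>wq$. Hence
$$w=2,\qquad d=2q+1,\qquad y(W)<\mu .$$

A segment crossed backward must now be crossed by all three arcs (4.3). An arc of length $-3$ would thus be accompanied by its reverse. This is impossible, because each tour of $\Gamma$ advances by $2n$. It also follows that $W\cap N=\emptyset$. Moreover, $W$ is a matching: if $e_i\in W$, then $i$ is entered from $i-3$, and so not from $i+1$. Finally, $2n=3d+|N|-|W|$, so
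$$p:=|W|-|N|=6q+3-2n$$
is odd and at least three.

*An admissible subset of $W$.* Define $h:\mathbb Z\to\mathbb Z$ by $h(0)=0$ and $h(i)-h(i-1)=\chi^W_i-\chi^N_i$. Then $h(i+n)=h(i)+p$, and exactly $2+h(i)-h(i-1)$ arcs of length $3$ cross $e_i$.

Let $i<j$ with $e_i,e_j\in W$, and consider the arcs of length $3$ that cross at least one of the segments $e_i,\dots,e_j$. Each makes three crossings. By (4.3), exactly six of these crossings are at or before $e_i$, and exactly three are after $e_j$. The number remaining, $2(j-i)+h(j)-h(i)$, is therefore divisible by three. That is,
$$j-i\equiv h(j)-h(i)\pmod 3. \tag{4.4}$$

For each integer $t$, let $i_t$ be the least integer with $h(i_t)\ge t$. It exists because $p>0$. Then $h(i_t)=t$, $e_{i_t}\in W$, $i_t<i_{t+1}$ and $i_{t+p}=i_t+n$. By (4.4), $i_{t+1}-i_t\equiv1\pmod3$. Since $W$ is a matching, the set $M=\{e_{i_1},\dots,e_{i_p}\}$ is admissible. Now (4.1) gives
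$$y(W)\ge y(M)\ge\frac{2n+p+3}{6}-y(E)=(q+1)-(q+\lambda)=\mu,$$
a contradiction. Hence (4.2) has a solution. □

## 5. Conclusions

On a tree, the $M$-tree inequalities are exactly the conditions under which a greedy coloring decomposes a point into star forests. This proves the linear description and the integer decomposition property at the same time. The proof for cycles uses a different argument. We have not addressed cactus graphs, for which [1] asks for a complete description.
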